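# RECOVER: Exact Decentralized Learning Under Man-in-the-Middle Attacks, Up to the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *man-in-the-middle* (MITM) attack on decentralized learning, all nodes are honest, but an adversary rewrites the messages on up to $b$ links at every node and may pick new links in every round. Existing defenses for sparse networks converge only to a neighborhood of the *empirical risk minimization* (ERM) solution. We show that the attack can be undone completely when the budget $b$ covers the outgoing as well as the incoming links of a node. Consider a bounded-degree network with $M$ nodes and algebraic connectivity $\mu_2$, and let $4b$ be smaller than $\mu_2$ by any fixed factor. Our deterministic algorithm, RECOVER (**RE**silient **CO**mmunication by **V**i**E**w **R**elaxation), delivers the exact input of every node to every node in $O(\log M)$ rounds and polynomial time. It uses no keys and no assumption on the data. The threshold is sharp: on some networks with $\mu_2=4b$, no algorithm succeeds. On random regular networks of large degree, almost a quarter of all messages may be forged in every round. As a consequence, heterogeneous ERM can be solved exactly, at a geometric rate for Polyak–Łojasiewicz (PŁ) objectives, with an additive communication overhead that is at most logarithmic in the model dimension. When only incoming links are budgeted, exactness is impossible, and the method recovers all but an $O(b/\mu_2)$ fraction of the inputs. This gives the centralized statistical learning rate in high dimensions, up to a logarithm.

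## 1 Introduction

Most learning systems fit a model by minimizing an empirical risk. They are judged by how fast the optimization converges and by how well its solution generalizes. When the samples are spread over a network without a server, gossip algorithms preserve both guarantees, provided that messages arrive unaltered.

Fang, Dixit, Bajwa and Gürbüzbalaban (2025) studied what happens when they do not. In their MITM model, an adversary alters up to $b$ incoming messages at each node in each round. Their algorithm, RESIST, converges to a neighborhood of the ERM solution whose size depends on the heterogeneity of the local objectives. Its statistical rate lies at an undetermined point between the local and the centralized rates.

With an incoming budget alone, some error is unavoidable, since the adversary can overwrite everything that one node sends. This obstruction disappears if the budget also counts outgoing links. That is the case, for example, when the adversary holds at most $b$ of the bidirectional links at each node. Every node is then honest and no node is silenced, so one may hope to solve the ERM problem exactly.

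The difficulty is sparsity. In a network of degree $\Delta$, most pairs of nodes are at distance $\ell=\Omega(\log_\Delta M)$. Even a random attack leaves a route of that length intact only with probability about $(1-b/\Delta)^{\ell}$. Almost every copy of a distant input that reaches a node may therefore be forged. Learning which links are bad does not help, because the attack moves. This paper shows that the inputs can nevertheless be decoded exactly and in polynomial time.

### 1.1 Relation to prior works

Resilient decentralized learning mostly relies on screening or clipping received models (Fang, Yang and Bajwa, 2022; He, Karimireddy and Jaggi, 2022). Gaucher, Dieuleveut and Hendrikx (2025) identified the algebraic connectivity as the quantity that governs the breakdown of robust gossip. These methods retain an error that grows with heterogeneity. Zhang et al. (2026) pursue exact convergence by statistically identifying Byzantine nodes, but a moving link attack has no fixed faulty set to identify. Statistical rates with a dimension-free attack term are known when a server is available (Su and Xu, 2018; Zhu et al., 2022).

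Exact communication over faulty links is studied in distributed computing. Protocols for incomplete networks (Dolev, 1982; Hitron and Parter, 2021; Fischer and Parter, 2023) bound the *total* number of faults by a quantity smaller than the minimum degree. Almost-everywhere transmission (Dwork et al., 1988) gives up on some nodes. It tolerates a constant fraction of *static* faults, in exponential time on expanders (Upfal, 1994) and with polylogarithmic work on specially built networks (Bafna and Minzer, 2025).

Moving faults with per-node send and receive budgets were studied on complete networks by Schmid, Weiss and Keidar (2009). The closest work to ours is Fischer and Parter (2025). They achieve exact all-to-all communication, with short messages, when a small constant fraction of each node's links is attacked in each round. Their network is complete. To our knowledge, no polynomial-time result of this kind was known on any bounded-degree network.

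| Work | Network | Faults | Guarantee |
|---|---|---|---|
| Upfal (1994) | bounded-degree expander | constant fraction, static | most nodes, exponential time |
| Bafna and Minzer (2025) | designed, bounded degree | constant fraction, static | most nodes |
| Fischer and Parter (2023) | highly connected | total below the degree, moving | exact |
| Fischer and Parter (2025) | complete | constant fraction per node, moving | exact |
| RESIST | filtered-graph condition | $b$ incoming per node, moving | residual neighborhood |
| **RECOVER** | **bounded degree, $\mu_2>4b$** | **$b$ incoming and $b$ outgoing per node, moving** | **exact** |

*Table 1: Comparison with earlier guarantees.*

Several of our tools are borrowed. Forwarding everything one has heard goes back to Pease, Shostak and Lamport (1980). Searching for a consistent explanation on an expander is the approach of Upfal (1994). The passage from local to global correlation in a semidefinite program is due to Arora et al. (2008) and Barak, Raghavendra and Steurer (2011), and Alev et al. (2020) used it for list decoding. Checking long messages by short, reliably delivered hashes is standard (e.g., Fitzi and Hirt, 2006), as is gradient tracking (e.g., Nedić, Olshevsky and Shi, 2017).

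### 1.2 Our contributions

The main contribution is exact recovery of all inputs at all nodes up to the threshold $4b=\mu_2$ (Theorem 5.1 and Corollary 5.2), together with a matching impossibility result (Theorem 5.3). Any synchronous algorithm for a complete, attack-free network can therefore be run on an attacked sparse network with polynomial overhead.

The proof has two new steps. First, the decoder merges identical submessages and assigns one variable to each. Agreement with the truth then spreads backward in time, even for solutions of a semidefinite relaxation. Conditioning on one suitable variable reveals most of the true execution. Second, a cubic inequality combines the two budgets and removes the remaining errors without weakening the threshold.

We derive two consequences for learning. With both budgets, gradient tracking converges with no residual term and no assumption on heterogeneity or boundedness of the iterates (Theorem 6.1). With the incoming budget alone, as in RESIST, every node recovers most inputs (Theorem 5.4). For $N$ samples per node in dimension $d$, the squared statistical error is then $\tilde O(d/(MN))+O(b/(\mu_2N))$ (Theorem 7.3).

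### 1.3 Notation

The Euclidean and operator norms are both written $\|\cdot\|$. For a family $u=(u_1,\dots,u_M)$, its mean is $\bar u$, its empirical covariance is $\mathrm{Cov}(u)$, and $\mathrm{dis}(u)=(\frac1M\sum_i\|u_i-\bar u\|^2)^{1/2}$. The all-ones vector is $\mathbf 1$.

### 1.4 Organization

Sec. 2 states the model and Sec. 3 the algorithm. Sec. 4 collects the lemmas behind the recovery guarantees of Sec. 5. Secs. 6 and 7 give algorithmic and statistical rates, and Sec. 8 concludes. Proofs are in Appendices A–D.

## 2 Problem Formulation

### 2.1 Background: Statistical and empirical risk minimization

Node $j\in\mathcal N=\{1,\dots,M\}$ holds $N$ samples and the local risk $f_j(w)=\frac1N\sum_n\ell(w,\mathbf z_{jn})$, where $w\in\mathbb R^d$. The ERM objective is $f=\frac1M\sum_jf_j$. The $f_j$ are arbitrary except in Sec. 7. There the samples are i.i.d., and the target is the statistical risk $\mathcal R(w)=\mathbb E\,\ell(w,\mathbf z)$.

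### 2.2 System model for decentralized learning

Nodes communicate in synchronous rounds over a directed graph $\mathcal G=(\mathcal N,\mathcal E)$. The link $(i,j)$ carries messages from $i$ to $j$. The in-neighborhood of $j$ is $\mathcal N_j$, and $|\mathcal N_j|\le\Delta$.

**Assumption 2.1.** The nodes know $\mathcal G$, a rational doubly stochastic matrix $P$ with $P_{ji}=0$ unless $i\in\mathcal N_j\cup\{j\}$, and a rational $\lambda\in(0,1)$ with $\|P-\frac1M\mathbf 1\mathbf 1^T\|\le\lambda$. We write $\gamma=1-\lambda$.

This assumption is in force for all positive results.

### 2.3 Man-in-the-middle attack model

In each round the adversary picks a set of links and replaces their messages arbitrarily. It has unlimited computing power and knows all data, all states and all coins tossed so far. A pair $(i,j)$ with $i\in\mathcal N_j\cup\{j\}$ is *clean* in a round if $i=j$ or the link is not attacked.

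**Definition 2.2.** A set $B\subseteq\mathcal E$ meets the *incoming budget* $\delta$ if $\sum_{i:(i,j)\in B}P_{ji}\le\delta$ for every $j$. It meets the *outgoing budget* $\delta$ if $\sum_{j:(i,j)\in B}P_{ji}\le\delta$ for every $i$. An attack meets a budget if its attacked set does so in every round. The rational number $\delta$ is known to the nodes.

**Example 2.3.** Let $\mathcal G$ be undirected and connected. Let its Laplacian $L_{\mathcal G}$ have second-smallest eigenvalue $\mu_2$ and largest eigenvalue $\mu_{\max}$. For rational $\Lambda>\mu_{\max}$, the matrix $P=I-L_{\mathcal G}/\Lambda$ satisfies Assumption 2.1 with any rational $\gamma\in(0,\mu_2/\Lambda]$. A budget of $b$ links per node is $\delta=b/\Lambda$. The condition $4\delta<\gamma$ thus corresponds to $4b<\mu_2$.

### 2.4 Problem statement

Each node $i$ starts with an input $x_i$, such as a gradient. In the *recovery problem*, every node must output $(x_1,\dots,x_M)$. Our decoders only copy inputs and test them for equality, so the input alphabet is arbitrary. We first solve this problem and then apply the solution to learning.

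## 3 RECOVER: Resilient Communication by View Relaxation

Fix a rational $\epsilon\in(0,1/8]$, and set
$$\theta=1+\frac{\epsilon\gamma}{\lambda},\qquad H=\min\{n\in\mathbb N:\theta^{2n}>2M\},\qquad K=\Big\lceil\frac1{\epsilon^2\gamma}\Big\rceil,\qquad \nu=\frac{\epsilon^2\gamma}{M}.$$

### 3.1 Flooding of views

A *level-0 view* of node $i$ is a triple $(i,0,x)$, where $x$ is a possible input. A *level-$(t+1)$ view* $\sigma$ of node $j$ consists of the label $(j,t+1)$ and, for each $i\in\mathcal N_j\cup\{j\}$, a level-$t$ view $\sigma[i]$ of $i$. We call the $\sigma[i]$ the children of $\sigma$. Repeatedly taking the child indexed by $j$ gives a view $\sigma^{(s)}$ of $j$ at each lower level $s$. At its own level, $\sigma^{(s)}=\sigma$.

> **Algorithm 1: Flooding for $T$ rounds**
> 1. Node $i$ sets $v_i^0=(i,0,x_i)$.
> 2. In round $t+1$, for $0\le t<T$, node $i$ sends $v_i^t$ on all outgoing links.
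> 3. Node $j$ sets $v_j^{t+1}[j]=v_j^t$ and lets $v_j^{t+1}[i]$ be the message received from $i$. A missing or malformed message is replaced by a default level-$t$ view of $i$.

The $v_i^t$ are the *true* views. They may contain forged parts, but $v_j^{t+1}[i]=v_i^t$ whenever $(i,j)$ is clean in round $t+1$.

The rest of the algorithm is a local computation at a receiver $r$. A view *occurs* if it is the root $v_r^T$ or a child of a view that occurs. Let $\mathcal V_i^t$ be the set of level-$t$ views of $i$ that occur. Identical copies count as one element.

A *guess at level $h$* is a family $q=(q_i)$ of nonnegative weights on the sets $\mathcal V_i^h$, each of total weight at most one. Its accuracy, which the receiver does not know, is
$$\mathrm{acc}(q)=\frac1M\sum_iq_i(v_i^h).$$
Views that do not occur have weight zero.

### 3.2 Two systems of constraints

We attach a variable $z_\sigma$ to each occurring view, intended to indicate that $\sigma$ is true. Both systems below include $z_\sigma^2=z_\sigma$ and $0\le z_\sigma\le1$.

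The system $\mathcal S_h$ uses the levels $h,\dots,T$. Its constraints are:

- **(S1)** $z_{v_r^T}=1$.
- **(S2)** $z_\sigma\le z_{\sigma^{(h)}}$ for all $\sigma$, and $\sum_{\tau\in\mathcal V_i^h}z_\tau\le1$ for all $i$.
- **(S3)** $z_\sigma\sum_iP_{ji}z_{\sigma[i]}\ge(1-\delta)z_\sigma$ for all $\sigma\in\mathcal V_j^{t+1}$ and $h\le t<T$.

For a guess $q$ at level $h$, put $q(z)=\frac1M\sum_i\sum_\tau q_i(\tau)z_\tau$. The system $\mathcal Q(q,\rho)$ uses the levels $0,\dots,h$. Its constraints are:

- **(Q1)** $\sum_{\sigma\in\mathcal V_j^t}z_\sigma=1$ for all $j,t$, and $z_\sigma\le z_{\sigma[j]}$ for every view $\sigma$ of $j$ of positive level.
- **(Q2)** The inequality in (S3), for $0\le t<h$.
- **(Q3)** $z_\tau\sum_jP_{ji}\sum_{\sigma\in\mathcal V_j^{t+1}:\,\sigma[i]=\tau}z_\sigma\ge(1-\delta)z_\tau$ for all $\tau\in\mathcal V_i^t$ and $0\le t<h$.
- **(Q4)** $q(z)\ge1-\rho$.

Constraints (S3) and (Q2) express the incoming budget, and (Q3) expresses the outgoing budget.

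**Definition 3.1.** A *pseudo-solution* of a system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most three such that:

1. $\tilde{\mathbb E}1=1$.
2. For each constraint $g\ge0$ (respectively $g=0$) and each monomial $m$ with $\deg(mg)\le3$, we have $\tilde{\mathbb E}[mg]\ge0$ (respectively $=0$).
3. For each affine $g$, we have $\tilde{\mathbb E}[g^2]\ge-\frac{\nu^2}{12M}\|g\|^2$, where $\|g\|$ is the norm of its coefficient vector.

Conditions 1 and 2 define a rational polytope of polynomial size. Condition 3 bounds the least eigenvalue of the moment matrix, which is a concave function on this polytope. A $0/1$ solution makes this eigenvalue nonnegative. The ellipsoid method, run in the affine hull of the polytope, maximizes it to any additive accuracy (Grötschel, Lovász and Schrijver, 1988).

We thus have a deterministic polynomial-time routine SOLVE. It returns a rational pseudo-solution or fails, and it never fails if the system has a $0/1$ solution.

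The *marginals at level $t$* of a pseudo-solution of $\mathcal Q$ form the guess $q_i(\tau)=\tilde{\mathbb E}z_\tau$. The *rows* of a pseudo-solution of $\mathcal S_h$ are the level-$h$ guesses
$$q_i^\sigma(\tau)=\tilde{\mathbb E}[z_\sigma z_\tau]\big/\tilde{\mathbb E}z_\sigma,$$
one for each $\sigma$ with $\tilde{\mathbb E}z_\sigma>0$.

### 3.3 The decoder

A family $y=(y_i)$ with $y_i\in\mathcal V_i^{2H}$ is *accepted* if it passes two tests.

- **(C1)** For each $t<2H$, the set of links $(i,j)$ with $y_j^{(t+1)}[i]\ne y_i^{(t)}$ meets both budgets.
- **(C2)** The following procedure marks the root. Mark the views $y_i$. Then, level by level, mark an occurring view $\sigma$ of $j$ if $\sum_{i:\,\sigma[i]\text{ marked}}P_{ji}\ge1-\delta$.

> **Algorithm 2: RECOVER**
> 1. Flood for $T=5H+K$ rounds, and SOLVE $\mathcal S_{3H+K}$.
> 2. For each row $q$, perform Steps 3–5. Move to the next row if SOLVE fails.
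> 3. SOLVE $\mathcal Q(q,\frac12-2\epsilon)$, and let $q'$ be the marginals at level $3H$.
> 4. SOLVE $\mathcal Q(q',\frac1{16})$, and let $y_i\in\mathcal V_i^{2H}$ have the largest marginal.
> 5. If $y$ is accepted, output the inputs in $y_1^{(0)},\dots,y_M^{(0)}$ and stop.

## 4 Preliminaries for the Recovery Guarantees

The first lemma is the expander mixing lemma for pseudo-solutions.

**Lemma 4.1.** *Let each of $g_1,\dots,g_M,g'_1,\dots,g'_M$ be $0$, a variable, or one minus a variable. Every pseudo-solution satisfies*
$$\tilde{\mathbb E}\Big[\frac1M\sum_{i,j}P_{ji}g'_jg_i\Big]\le\gamma\,\tilde{\mathbb E}[\bar g'\bar g]+\lambda\sqrt{\tilde{\mathbb E}\bar g'\;\tilde{\mathbb E}\bar g}+\nu .$$

The next lemma uses only the incoming budget. At the top level, a pseudo-solution agrees with the truth at a single node. One level down, either the expected agreement grows by a factor $\theta^2$, or conditioning on some true view makes it large. The growth cannot continue for $H$ levels.

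**Lemma 4.2.** *Suppose the attack meets the incoming budget and $T-h\ge H$. Every pseudo-solution of $\mathcal S_h$ has a row of accuracy at least $1-\rho_0$, where $\rho_0=2\delta/\gamma+2\epsilon$.*

The remaining results of this section assume that the attack meets both budgets and that
$$4\delta\le(1-8\epsilon)\gamma. \tag{1}$$

**Lemma 4.3.** *Let $\mathcal N\supseteq A_s\supseteq A_{s+1}\supseteq\dots\supseteq A_{s+2H}\ne\emptyset$. Suppose that, for each $t$, the links from $\mathcal N\setminus A_t$ to $A_{t+1}$ meet both budgets with $2\delta$ in place of $\delta$. Then $A_s=\mathcal N$.*

**Corollary 4.4.** *(a) Every true view of level at most $T-2H$ occurs. (b) In Algorithm 2, the family $(v_i^{2H})$ is accepted, and every accepted family contains the true inputs.*

The last lemma improves any guess of accuracy above one half until it has no errors.

**Lemma 4.5.** *Let $q$ be a guess at a level $h\le T-2H$ with $\mathrm{acc}(q)\ge1-\rho$. Then $\mathcal Q(q,\rho)$ has a $0/1$ solution. For any pseudo-solution, let $1-u_t$ be the accuracy of its marginals at level $t$.*

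*(a) If $\rho=\frac12-2\epsilon$ and $h\ge K$, then $u_{h-K}\le\frac1{16}$.*

*(b) If $\rho=\frac1{16}$ and $h\ge H$, then $u_{h-H}<\frac1{2M}$.*

Appendix A contains the proofs.

## 5 Recovery Analysis of RECOVER

### 5.1 Exact recovery under both budgets

**Theorem 5.1.** *Suppose the attack meets both budgets and (1) holds. After $T=5H+K$ rounds of RECOVER, every node outputs $(x_1,\dots,x_M)$. Each message contains at most $(\Delta+1)^T$ inputs. The computation is deterministic and polynomial in $M$, $(\Delta+1)^T$ and the bit length of the inputs and parameters.*

**Corollary 5.2.** *Fix $\epsilon$. In each round, let the adversary attack at most $b\ge1$ incoming and at most $b$ outgoing links at each node. RECOVER is exact, takes $O(\log M)$ rounds, and has polynomial communication and running time in both of the following cases.*

*(a) $\mathcal G$ is undirected, its degrees are bounded by a constant, and $4b\le(1-8\epsilon)\mu_2$.*

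*(b) $\mathcal G$ is an Erdős–Rényi graph with mean degree $pM\ge\log^2M$, and $4b\le(1-9\epsilon)pM$. This case holds with probability $1-o(1)$ over the graph.*

The proofs are in Appendix B.1. The constant $4$ cannot be lowered, whatever resources the nodes have.

**Theorem 5.3.** *(a) For every $b\ge1$, there are arbitrarily large bounded-degree graphs with $\mu_2=4b$ that have the following property. For every randomized algorithm, there are losses $f_i(w)=\frac12(w-x_i)^2$ with $x_i\in\{0,1\}$, a static attack on at most $b$ links incident to each node, and a node whose output misses the ERM solution by at least $1/4$ with probability at least $1/2$.*

*(b) Every undirected graph with degrees between $3$ and $\Delta$ has this property if $4b\ge\Delta+2$.*

The proof is in Appendix B.2. For fixed $\Delta$, a random $\Delta$-regular graph has $\mu_2\ge\Delta-2\sqrt{\Delta-1}-o(1)$ with high probability (Friedman, 2008). On such a graph, exact recovery takes polynomial time when $b\le(\Delta-2\sqrt\Delta)/4$, and it is impossible when $b\ge(\Delta+2)/4$.

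### 5.2 Recovery under the incoming budget alone

The variant RECOVER-I floods for $T=H$ rounds and solves $\mathcal S_0$. It then finds a row $q$ for which SOLVE succeeds on $\mathcal S_0$ with the added constraint $q(z)\ge1-\rho_0$. For each $i$, it outputs the input of largest weight under $q_i$, or a default value if $\mathcal V_i^0$ is empty.

**Theorem 5.4.** *If the attack meets the incoming budget, the output of RECOVER-I at every node is wrong in at most $8(\delta/\gamma+\epsilon)M$ positions. Conversely, on any undirected $\Delta$-regular graph with $\log_2(2\Delta)\le b\le\Delta$, a static attack on $b$ incoming links per node can overwrite everything sent by a set of at least $bM/(4e\Delta)$ nodes.*

The proof is in Appendix B.3. With $\epsilon=\delta/\gamma$, the loss is optimal up to a constant factor on regular expanders in this range of $b$.

## 6 Convergence Analysis for Heterogeneous ERM

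Applying Theorem 5.1 to the local gradients already reproduces centralized gradient descent. This multiplies the traffic by a polynomial in $M$. It is cheaper to send only fingerprints through RECOVER. In this section $P$ is symmetric, and $\omega\in(0,1)$ is a failure probability.

> **Algorithm 3: The $n$-th verified gossip step, on vectors $u_j\in\mathbb R^d$**
> 1. Each node $i$ sends $u_i$ to its neighbors.
> 2. After delivery, node $i$ draws $\xi_i$ uniformly from $\{1,\dots,\lceil2n^2M\Delta d/\omega\rceil\}$. It announces $\xi_i$ and $\sum_k[u_i]_k\xi_i^{k-1}$ through RECOVER.
> 3. Each node rejects the received vectors that do not match. It announces its rejections through RECOVER.
> 4. Node $j$ sets $u_j\leftarrow u_j+\frac12\sum_iP_{ji}(u_i-u_j)$, summing over the neighbors $i$ for which neither $(i,j)$ nor $(j,i)$ was rejected.

Let $\mathsf{Mix}$ denote $J=\lceil1/(2\epsilon\gamma)\rceil$ such steps. From arbitrary $w_j(0)$ and $g_j(0)=\nabla f_j(w_j(0))$, the nodes run
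$$w(s+1)=\mathsf{Mix}\Big(w_j(s)-\tfrac1{2L}g_j(s)\Big)_j,$$
$$g(s+1)=\mathsf{Mix}\Big(g_j(s)+\nabla f_j(w_j(s+1))-\nabla f_j(w_j(s))\Big)_j .$$

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.1. Let each $\nabla f_j$ be $L$-Lipschitz, and let $f^*=\inf f>-\infty$. Put*
$$D_s=L\,\mathrm{dis}(w(s))+\mathrm{dis}(g(s)),\qquad\Phi_s=f(\bar w(s))-f^*+D_s^2/L .$$
*With probability at least $1-\omega$, for all $S\ge1$,*
$$\frac1S\sum_{s<S}\big(\|\nabla f(\bar w(s))\|^2+D_s^2\big)\le\frac{4L\Phi_0}{S}.$$
*On the same event, if $f$ satisfies the PŁ inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$, then $\Phi_S\le(1-\frac{\mu}{4L})^S\Phi_0$.*

The proof is in Appendix C. Neither bound has a residual term. For strongly convex $f$, all nodes converge to the minimizer of the pooled empirical risk, so every centralized statistical guarantee applies to their limit.

Each gradient step sends $2J$ vectors over each link. For fixed $\epsilon$, this is the same order $1/\gamma$ as multistep gossip without attacks. The number of additional scalars does not depend on $d$. If vectors are stored as $n'$-bit strings, fingerprints can be computed in a prime field and take $O(\log(nn'M/\omega))$ bits.

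## 7 Statistical Learning Rates Under the Incoming Budget

We now return to the attack model of RESIST.

**Assumption 7.1.** The $MN$ samples are i.i.d. Each $\nabla\ell(\cdot,\mathbf z)$ is $L$-Lipschitz, $\nabla\mathcal R=\mathbb E\nabla\ell$, and $\mathcal R^*=\inf\mathcal R$ is finite. For all $w,a\in\mathbb R^d$,
$$\mathbb E\exp\langle a,\nabla\ell(w,\mathbf z)-\nabla\mathcal R(w)\rangle\le\exp(\varsigma^2\|a\|^2/2).$$

We use the following guarantee for spectral filtering.

**Proposition 7.2** (Diakonikolas et al., 2017; Zhu, Jiao and Steinhardt, 2020). *There are an absolute constant $C_1$ and a deterministic polynomial-time procedure with the following property. It receives $\eta\le1/4$, $\beta>0$ and $M$ vectors. If these agree in all but $\eta M$ positions with a family $u$ satisfying $\|\mathrm{Cov}(u)\|\le\beta^2$, it returns a point within $C_1\beta\sqrt\eta$ of $\bar u$.*

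The nodes start from a common $w_0$ with $\mathcal R(w_0)-\mathcal R^*\le F_0$, and run $S$ iterations. In each, they apply RECOVER-I with $\epsilon=\delta/\gamma$ to the inputs $u_i=w_i-\nabla f_i(w_i)/L$. Each node then filters its decoded vectors, with $\eta=16\delta/\gamma$ and $\beta=2\zeta/L$, to obtain its next model. Here
$$\zeta^2=\frac{C_2\varsigma^2}{N}\Big(1+\frac{d\log B}{M}\Big),\qquad B=3+\frac{SMNd}{\omega}\Big(1+\frac{LF_0}{\varsigma^2}\Big).$$

**Theorem 7.3.** *There are absolute constants $c_0,C_2,C_3>0$ for which the following holds. Let Assumption 7.1 hold, let $0<\delta\le c_0\gamma$, and put*
$$V=\varsigma^2\Big(\frac{d\log B}{MN}+\frac{\delta}{\gamma N}\Big).$$
*With probability at least $1-\omega$ over the samples, for every attack meeting the incoming budget and every node $j$,*
$$\frac1S\sum_{s<S}\|\nabla\mathcal R(w_j(s))\|^2\le\frac{4LF_0}{S}+C_3V .$$
*If $\mathcal R$ satisfies the PŁ inequality with $0<\mu\le L$, then also*
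$$\mathcal R(w_j(S))-\mathcal R^*\le2(1-\mu/L)^SF_0+C_3V/\mu .$$

The proof is in Appendix D. The attack term in $V$ does not depend on $d$. When $d\ge M\delta/\gamma$, the rate is the centralized rate $\varsigma^2d/(MN)$ up to a logarithm. Thus a bounded-degree expander attains, in polynomial time, the favorable end of the range left open by RESIST, even against an adversary that knows all the data.

## 8 Conclusion

A moving MITM attack on a constant fraction of each node's incoming and outgoing links can be removed exactly, in polynomial time, on bounded-degree networks. The condition $4b<\mu_2$ is the best possible in terms of algebraic connectivity.

These results concern feasibility and have not been tested numerically. The polynomial overhead is large, and its exponent grows as the threshold is approached. The nodes must also know the graph. Reducing the overhead, and obtaining polynomial cost on all networks of unbounded degree, remain open.

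## Appendix A: Proofs of the Supporting Lemmas

Let $a_i^t=z_{v_i^t}$ if $v_i^t$ occurs, and $a_i^t=0$ otherwise.

Fix a pseudo-solution. For polynomials of degree at most two, write $g\preceq g'$ if $\tilde{\mathbb E}[m(g'-g)]\ge0$ for $m=1$ and for every variable $m$. Every constraint holds in this sense, and so does every linear constraint multiplied by a variable. The relation is preserved by nonnegative combinations.

Suppose $\sigma=v_j^{t+1}$ occurs. For clean $(i,j)$ we have $z_{\sigma[i]}=a_i^t$. The attacked links into $j$ have weight at most $\delta$, and on them $z_\sigma z_{\sigma[i]}\preceq z_\sigma$ and $0\preceq z_\sigma a_i^t$. Hence (S3) or (Q2) gives
$$(1-2\delta)\,a_j^{t+1}\preceq\sum_iP_{ji}\,a_j^{t+1}a_i^t. \tag{2}$$
If $v_j^{t+1}$ does not occur, (2) is trivial.

### A.1 Proof of Lemma 4.1

Write $P=\frac\gamma M\mathbf 1\mathbf 1^T+\lambda C$, where
$$C=\tfrac1M\mathbf 1\mathbf 1^T+\big(P-\tfrac1M\mathbf 1\mathbf 1^T\big)/\lambda .$$
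The two summands of $C$ act on the span of $\mathbf 1$ and on its orthogonal complement, so $\|C\|\le1$. The first part of $P$ contributes $\gamma\tilde{\mathbb E}[\bar g'\bar g]$.

Let $\Gamma$ be the $2M\times2M$ matrix obtained by applying $\tilde{\mathbb E}$ to pairwise products of the given forms. A combination of these forms with coefficient vector $c$ has squared coefficient norm at most $4M\|c\|^2$. So $\Gamma+\frac{\nu^2}3I$ is positive semidefinite.

It is therefore the Gram matrix of vectors $G_i,G'_j$. These satisfy $\langle G'_j,G_i\rangle=\tilde{\mathbb E}[g'_jg_i]$ and $\|G_i\|^2=\tilde{\mathbb E}g_i+\nu^2/3$, and likewise for $G'_j$. Since $\|C\|\le1$ and $\tilde{\mathbb E}\bar g,\tilde{\mathbb E}\bar g'\in[0,1]$,
$$\frac1M\sum_{i,j}C_{ji}\langle G'_j,G_i\rangle\le\sqrt{\big(\tilde{\mathbb E}\bar g'+\tfrac{\nu^2}3\big)\big(\tilde{\mathbb E}\bar g+\tfrac{\nu^2}3\big)}\le\sqrt{\tilde{\mathbb E}\bar g'\,\tilde{\mathbb E}\bar g}+\nu. \qquad\blacksquare$$

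For ordinary $0/1$ vectors, the same decomposition gives the inequality without $\nu$.

### A.2 Proof of Lemma 4.2

Suppose every row has accuracy below $1-\rho_0$. Put $p_t=\tilde{\mathbb E}\bar a^t$, and fix $h\le t<T$. For every $\sigma$, constraint (S2) and the definition of a row give
$$\tilde{\mathbb E}[z_\sigma\bar a^t]\le\tilde{\mathbb E}[z_\sigma\bar a^h]\le(1-\rho_0)\,\tilde{\mathbb E}z_\sigma .$$
This includes the case $\tilde{\mathbb E}z_\sigma=0$, because $0\le\tilde{\mathbb E}[z_\sigma z_\tau]\le\tilde{\mathbb E}z_\sigma$. Summing over the occurring true views of level $t+1$ gives $\tilde{\mathbb E}[\bar a^{t+1}\bar a^t]\le(1-\rho_0)p_{t+1}$.

Now average (2) over $j$ and apply Lemma 4.1:
$$(1-2\delta)p_{t+1}\le\gamma(1-\rho_0)p_{t+1}+\lambda\sqrt{p_{t+1}p_t}+\nu .$$
We have $1-2\delta-\gamma(1-\rho_0)=\lambda+2\epsilon\gamma$. If $p_{t+1}\ge1/M$, then $\nu\le\epsilon\gamma p_{t+1}$, and so $p_t\ge\theta^2p_{t+1}$.

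By (S1), $p_T=1/M$. Hence $p_{T-H}\ge\theta^{2H}/M>1$, which is impossible. ∎

### A.3 Proof of Lemma 4.3

Let $\alpha_t=|A_t|/M$ and $\beta_t=1-\alpha_t$. Each node of $A_{t+1}$ receives weight at least $1-2\delta$ from $A_t$. Each node outside $A_t$ sends weight at least $1-2\delta$ to nodes outside $A_{t+1}$. Self-weights count toward these totals because the sets are nested. Ordinary mixing gives
$$(1-2\delta)\alpha_{t+1}\le\gamma\alpha_{t+1}\alpha_t+\lambda\sqrt{\alpha_{t+1}\alpha_t},$$
$$(1-2\delta)\beta_t\le\gamma\beta_t\beta_{t+1}+\lambda\sqrt{\beta_t\beta_{t+1}} .$$

By (1), $1-2\delta-\gamma/2\ge\lambda\theta$. The first inequality therefore gives $\alpha_t\ge\theta^2\alpha_{t+1}$ whenever $\alpha_t\le1/2$. Since $\alpha_{s+2H}\ge1/M$, it follows that $\alpha_{s+H}>1/2$.

For $s\le t<s+H$ we then have $\beta_{t+1}<1/2$, and the second inequality gives $\beta_{t+1}\ge\theta^2\beta_t$. Thus $\beta_s<1/M$, so $\beta_s=0$. ∎

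### A.4 Proof of Corollary 4.4

(a) Let $A_t$ be the set of nodes whose true level-$t$ view occurs. These sets are nested, and $A_T=\{r\}$. A link from outside $A_t$ into $A_{t+1}$ must be attacked in round $t+1$. Apply Lemma 4.3 with $s=T-2H$.

(b) For the true family, every link counted in (C1) is attacked, so (C1) holds. The true children of a true view have weight at least $1-\delta$. By induction, all occurring true views of level at least $2H$ are marked, so (C2) holds.

Conversely, let $y$ be accepted. Since $\delta<1/2$, a marked true view above level $2H$ has a marked true child. Descending from the root, we find an $i$ with $y_i=v_i^{2H}$.

The sets $A_t=\{i:y_i^{(t)}=v_i^t\}$ are therefore nested and nonempty. Consider a link $(i,j)$ with $i\notin A_t$ and $j\in A_{t+1}$. The view $y_j^{(t+1)}[i]=v_j^{t+1}[i]$ differs from $y_i^{(t)}$ or from $v_i^t$. So the link is counted in (C1) or is attacked. Lemma 4.3 gives $A_0=\mathcal N$. ∎

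### A.5 Proof of Lemma 4.5

By Corollary 4.4(a), all true views of level at most $h$ occur. Their indicator satisfies (Q1). It satisfies (Q2) and (Q3) by the two budgets, and (Q4) by hypothesis.

Fix a pseudo-solution and let $e_i^t=1-a_i^t$, so that $u_t=\tilde{\mathbb E}\bar e^t$. By (Q1), $e_i^t$ may be replaced inside $\tilde{\mathbb E}$ by $\sum_{\tau\in\mathcal V_i^t\setminus\{v_i^t\}}z_\tau$. A relation $g\preceq g'$ may therefore be multiplied by $\bar a^t$ or by $\bar e^t$ before $\tilde{\mathbb E}$ is applied.

**Step 1: An a priori bound.** For each $i$ we have $\sum_\tau q_i(\tau)z_\tau\preceq a_i^h+1-q_i(v_i^h)$. Averaging and using (Q4) gives $1-\rho\preceq\bar a^h+\rho$. With (Q1), this yields
$$\bar e^t\preceq\bar e^{t+1}\preceq2\rho\qquad(t<h). \tag{3}$$
In particular, $u_t$ is nondecreasing in $t$, and
$$Y_t:=\tilde{\mathbb E}[\bar a^{t+1}\bar e^t]\ge(1-2\rho)u_t .$$

**Step 2: Two upper bounds on a cut.** Let $X_t=\frac1M\sum_{i,j}P_{ji}a_j^{t+1}e_i^t$. We claim that
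$$X_t\preceq2\delta\,\bar a^{t+1}\qquad\text{and}\qquad X_t\preceq2\delta\,\bar e^t. \tag{4}$$
The first bound is (2), averaged over $j$.

For the second, fix $\tau\in\mathcal V_i^t\setminus\{v_i^t\}$, and let $Z_j$ be the inner sum in (Q3). If $(i,j)$ is clean, then $v_j^{t+1}[i]\ne\tau$, so $z_\tau Z_j\preceq z_\tau(1-a_j^{t+1})$. If it is attacked, then $z_\tau Z_j\preceq z_\tau(2-a_j^{t+1})$. By (Q3) and the outgoing budget,
$$(1-\delta)z_\tau\preceq z_\tau\Big(1+\delta-\sum_jP_{ji}a_j^{t+1}\Big).$$
Summing over $\tau$ and averaging over $i$ proves the claim.

**Step 3: A lower bound on the cut.** We have $X_t=\bar e^t-\frac1M\sum_{i,j}P_{ji}e_j^{t+1}e_i^t$ and $\tilde{\mathbb E}[\bar e^{t+1}\bar e^t]=u_t-Y_t$. Lemma 4.1 gives
$$\tilde{\mathbb E}X_t\ge\gamma Y_t-\lambda\big(\sqrt{u_tu_{t+1}}-u_t\big)-\nu. \tag{5}$$

**Step 4: Part (a).** Multiply the first bound in (4) by $\bar e^t$ and the second by $\bar a^t$, and add. This is the step that needs degree three. It gives
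$$\tilde{\mathbb E}X_t\le2\delta Y_t+2\delta\,\tilde{\mathbb E}[\bar a^t\bar e^t].$$
By (3), $\tilde{\mathbb E}[\bar a^t(\bar e^{t+1}-\bar e^t)]\ge0$. Hence
$$\tilde{\mathbb E}[\bar a^t\bar e^t]=Y_t+\tilde{\mathbb E}[\bar e^t(\bar e^{t+1}-\bar e^t)]\le Y_t+u_{t+1}-u_t .$$
Combine these bounds with (5), using $\sqrt{u_tu_{t+1}}\le(u_t+u_{t+1})/2$ and $2\delta+\lambda/2\le1/2$:
$$(\gamma-4\delta)Y_t\le\tfrac12(u_{t+1}-u_t)+\nu .$$
By (1) and Step 1, the left side is at least $32\epsilon^2\gamma u_t$. If $u_t>1/16$, it follows that $u_{t+1}-u_t\ge2\epsilon^2\gamma$. So $u_{h-K}>1/16$ would force $u_h\ge2K\epsilon^2\gamma>1$, which is impossible.

**Step 5: Part (b).** Now $Y_t\ge7u_t/8$, and (4) gives $\tilde{\mathbb E}X_t\le2\delta u_t\le\gamma u_t/2$. By (5),
$$(\lambda+3\gamma/8)\,u_t\le\lambda\sqrt{u_tu_{t+1}}+\nu .$$
If $u_t\ge1/(2M)$, then $\nu\le\gamma u_t/4$. As $\epsilon\le1/8$, this gives $u_{t+1}\ge\theta^2u_t$. So $u_{h-H}\ge1/(2M)$ would force $u_h>1$, which is impossible. ∎

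## Appendix B: Proofs of the Recovery Guarantees

### B.1 Proofs of Theorem 5.1 and Corollary 5.2

The indicator of the occurring true views solves $\mathcal S_{3H+K}$, so Step 1 of Algorithm 2 succeeds. By (1), $\rho_0\le\frac12-2\epsilon$. Lemma 4.2 therefore supplies a row of accuracy at least $\frac12+2\epsilon$.

For this row, Lemma 4.5(a) shows that Step 3 succeeds with $\mathrm{acc}(q')\ge15/16$. Lemma 4.5(b) shows that Step 4 succeeds with $\sum_i(1-\tilde{\mathbb E}a_i^{2H})<1/2$. Every true view of level $2H$ then has marginal above $1/2$, so $y$ is the true family.

By Corollary 4.4(b), this family is accepted, and any family accepted earlier has the same inputs.

At most $n=(T+1)(\Delta+1)^T$ views occur. There are at most $2n+1$ calls to SOLVE, in chains of length three, so all bit lengths stay polynomial. This proves Theorem 5.1.

For Corollary 5.2(a), use Example 2.3 with $\Lambda=2\Delta+1$ and $\gamma=4b/((1-8\epsilon)\Lambda)$. Then (1) holds and $\gamma$ is bounded below by a constant, so $T=O(\log M)$.

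For (b), the matrix Bernstein inequality (Tropp, 2012) gives $\|L_{\mathcal G}-\mathbb EL_{\mathcal G}\|=O(\sqrt{pM\log M})$ with probability $1-o(1)$. So $\mu_2$ and $\mu_{\max}$ are both $pM(1\pm O((pM)^{-1/4}))$, and the maximum degree $\Delta$ is $\Theta(pM)$. Example 2.3 then gives (1) with $\lambda=O(\Delta^{-1/4})$. Hence $K=O(1)$ and $H=O(\log M/\log\Delta)$, so $(\Delta+1)^T=M^{O(1)}$. ∎

### B.2 Proof of Theorem 5.3

Suppose $\mathcal N$ splits into nonempty sets $U$ and $U'$, with $|U|\ge M/2$, such that each node has at most $2b$ neighbors on the other side. By König's edge-coloring theorem, the crossing edges split into sets $B_0$ and $B_1$, each of maximum degree at most $b$.

In scenario $k\in\{0,1\}$, the inputs are $k$ on $U$ and $0$ on $U'$. The adversary simulates a second copy of $U$ with inputs $1-k$ and independent coins. It feeds this copy the messages sent by $U'$. On $B_k$, it replaces the messages from $U$ by those of the copy.

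In both scenarios, $U'$ hears a copy of $U$ with inputs $1$ on $B_0$ and a copy with inputs $0$ on $B_1$. Its outputs therefore have the same law in both. The two ERM solutions are $0$ and $|U|/M\ge1/2$, which gives the claimed error in one of the scenarios.

It remains to find such a split. For (a), take two copies of a bounded-degree graph with algebraic connectivity at least $4b$, and join them by a $2b$-regular bipartite graph. The indicators of the two copies span an invariant subspace of the Laplacian, with eigenvalues $0$ and $4b$. On its orthogonal complement, the Rayleigh quotient is at least $4b$. Thus $\mu_2=4b$, and the two copies form the split.

For (b), we use the theorem of Stiebitz (1996). It states that if $\deg(i)\ge k_i+k'_i+1$ for positive integers $k_i,k'_i$ and all $i$, then there is a partition into nonempty sets $U,U'$ in which each $i\in U$ has at least $k_i$ neighbors in $U$ and each $i\in U'$ has at least $k'_i$ neighbors in $U'$. Take $k_i=k'_i=\lfloor(\deg(i)-1)/2\rfloor$. Each node then has at most $(\Delta+2)/2\le2b$ neighbors on the other side. ∎

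### B.3 Proof of Theorem 5.4

By Lemma 4.2, some row has accuracy at least $1-\rho_0$. The true views solve the augmented system for that row, so RECOVER-I selects some row $q$.

Apply Lemma 4.2 to the pseudo-solution of the augmented system for $q$. It has a row $q'$, indexed by some $\sigma$, with $\mathrm{acc}(q')\ge1-\rho_0$. Multiplying the added constraint by $z_\sigma$ gives
$$1-\rho_0\le\frac1M\sum_i\langle q_i,q'_i\rangle\le\frac1M\sum_i\big(q_i(v_i^0)+1-q'_i(v_i^0)\big)\le\mathrm{acc}(q)+\rho_0 .$$
A wrong output in position $i$ requires $q_i(v_i^0)\le1/2$. Hence at most $4\rho_0M$ positions are wrong.

For the converse, sample each node independently with probability $p=b/(2e\Delta)$. Discard a sampled node if one of its neighbors has at least $b$ other sampled neighbors. Given that a node is sampled, this happens with probability at most $\Delta\binom{\Delta}{b}p^b\le\Delta2^{-b}\le1/2$.

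Some outcome therefore retains at least $pM/2$ nodes. No node has more than $b$ retained neighbors, so the adversary can attack all links that leave retained nodes. ∎

## Appendix C: Proof of Theorem 6.1

An altered vector is fixed before $\xi_i$ is drawn. It passes the test only if $\xi_i$ is a root of a nonzero polynomial of degree less than $d$. By a union bound over links and steps, the probability that an altered vector ever passes is at most $\sum_n\omega/(2n^2)<\omega$. Assume that none does.

By Theorem 5.1, all nodes know all rejections, and only attacked links are rejected. A verified step thus multiplies the vectors by $I-\frac12(I-P-L')$, where $L'$ is the weighted Laplacian of the discarded edges.

The discarded edges have weight at most $2\delta$ at each node, so the eigenvalues of $L'$ lie in $[0,4\delta]$. On $\mathbf 1^\perp$, those of $I-P-L'$ therefore lie in $[\gamma-4\delta,2]$. Hence $\mathsf{Mix}$ preserves the mean and multiplies $\mathrm{dis}$ by at most $(1-4\epsilon\gamma)^J\le e^{-2}<1/6$.

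Write $\bar g=\bar g(s)$ and $X_s=\mathrm{dis}(w(s))$. Preservation of means gives
$$\bar g=\frac1M\sum_j\nabla f_j(w_j(s)),\qquad\bar w(s+1)=\bar w(s)-\frac{\bar g}{2L}.$$
In particular, $\|\bar g-\nabla f(\bar w(s))\|\le LX_s\le D_s$. The contraction gives
$$LX_{s+1}\le\tfrac16D_s,\qquad\mathrm{dis}(g(s+1))\le\tfrac16\big(\mathrm{dis}(g(s))+LX_s+LX_{s+1}+\tfrac12\|\bar g\|\big).$$
So $D_{s+1}\le D_s/2+\|\bar g\|/12$, and $D_{s+1}^2\le D_s^2/2+\|\bar g\|^2/72$.

By smoothness,
$$f(\bar w(s+1))\le f(\bar w(s))-\frac{\|\nabla f(\bar w(s))\|^2}{4L}-\frac{\|\bar g\|^2}{8L}+\frac{D_s^2}{4L}.$$
Adding $D_{s+1}^2/L$ yields
$$\Phi_{s+1}\le\Phi_s-\frac{\|\nabla f(\bar w(s))\|^2+D_s^2}{4L}.$$
Summing over $s$ proves the first claim. Under the PŁ inequality, the subtracted term is at least $\frac{\mu}{4L}\Phi_s$, which proves the second. ∎

## Appendix D: Proof of Theorem 7.3

**Concentration.** For fixed $w$, the vectors $\xi_i=\nabla f_i(w)-\nabla\mathcal R(w)$ are independent, centered and sub-Gaussian with parameter $\varsigma/\sqrt N$. The standard bounds for such vectors (Wainwright, 2019, Chapters 2 and 6) state that, for $x\ge1$ and with probability at least $1-e^{-x}$,
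$$\|\bar\xi\|^2\le\frac{C\varsigma^2(d+x)}{MN},\qquad\Big\|\frac1M\sum_i\xi_i\xi_i^T\Big\|\le\frac{C\varsigma^2}{N}\Big(1+\frac{d+x}{M}\Big).$$

Let $r_0=\varsigma/(L\sqrt{MN})$. Let $\mathcal K$ be the ball of radius $B^kr_0$ around $w_0$, where $k\ge1$ is an absolute constant chosen below. It has an $r_0$-net with at most $(3B^k)^d$ points. Moving to the nearest net point changes each $\xi_i$ by at most $2Lr_0$.

Take $C_2=C'k$ for a large absolute constant $C'$. By a union bound, with probability at least $1-\omega$, all $w\in\mathcal K$ satisfy
$$\|\nabla f(w)-\nabla\mathcal R(w)\|^2\le E_0^2:=\frac{C_2\varsigma^2d\log B}{MN},\qquad\big\|\mathrm{Cov}\big((\nabla f_i(w))_i\big)\big\|\le\zeta^2. \tag{6}$$
This event does not depend on the attack. We work on it from now on.

**One iteration.** Choose $c_0$ so that $\eta\le1/4$ and $\chi:=2C_1\sqrt\eta\le1/2$. Define centers by $m_0=w_0$ and $m_{s+1}=\bar u(s)$. Suppose $m_s\in\mathcal K$ and all $w_j(s)$ are within $\chi\zeta/L$ of $m_s$.

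Each $u_i(s)$ is then within $2\chi\zeta/L\le\zeta/L$ of $m_s-\nabla f_i(m_s)/L$. By (6), $\|\mathrm{Cov}(u(s))\|\le(2\zeta/L)^2$. Theorem 5.4 and Proposition 7.2 show that all $w_j(s+1)$ are within $\chi\zeta/L$ of $m_{s+1}$. Moreover,
$$m_{s+1}=m_s-\frac{\nabla\mathcal R(m_s)+e_s}{L},\qquad\|e_s\|\le E:=E_0+2\chi\zeta\le2\zeta .$$
Smoothness gives
$$\mathcal R(m_{s+1})\le\mathcal R(m_s)-\frac{\|\nabla\mathcal R(m_s)\|^2}{2L}+\frac{E^2}{2L}. \tag{7}$$

**The centers stay in $\mathcal K$.** Suppose $m_0,\dots,m_{s-1}\in\mathcal K$ with $s\le S$. Then (7) gives $\sum_{s'<s}\|\nabla\mathcal R(m_{s'})\|^2\le2LF_0+sE^2$. By Cauchy–Schwarz,
$$\|m_s-w_0\|\le\sqrt{2SF_0/L}+2SE/L=O(\sqrt k\,B^2)\,r_0 .$$
Since $B\ge3$, this is at most $B^kr_0$ for a large enough absolute $k$. By induction, (7) holds for all $s<S$. With $k$ fixed, $E^2=O(V)$.

**Conclusion.** Sum (7) and use $\|\nabla\mathcal R(w_j(s))\|\le\|\nabla\mathcal R(m_s)\|+E$. This proves the first bound.

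Under the PŁ inequality, (7) gives $\mathcal R(m_S)-\mathcal R^*\le(1-\mu/L)^SF_0+E^2/(2\mu)$. Smoothness implies $\|\nabla\mathcal R\|^2\le2L(\mathcal R-\mathcal R^*)$, and hence
$$\mathcal R(w_j(S))-\mathcal R^*\le2\big(\mathcal R(m_S)-\mathcal R^*\big)+L\|w_j(S)-m_S\|^2 .$$
The last term is at most $E^2/L\le E^2/\mu$. This proves the second bound. ∎
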